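# Appointment Scheduling When Jobs of the Same Type Share an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-server min–max appointment scheduling when only the means and variances of job durations are known and their dependence is arbitrary, but jobs of the same type must have the same distribution. Without this last requirement, Mak, Rong, and Zhang (2015) showed that ordering by variance is optimal for real-valued durations, provided that their closed-form time allowances are nonnegative. We derive closed forms for the model with types. Under the corresponding nonnegativity condition, every optimal sequence comes from the Webster (Sainte-Laguë) apportionment method with suitable weights, and can interleave the types. When the condition of Mak et al. holds and the overtime rate is at least 3/4 of the waiting rate, their schedule costs at most 4/3 of the optimum, and this factor is tight. Minimizing the closed-form cost over sequences takes polynomial time for a fixed number of types. In general it is NP-hard and has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. For nonnegative durations, we obtain an exact formulation and a truncated Webster rule with no side condition.

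*Keywords:* appointment sequencing; distributionally robust optimization; patient types; apportionment

## 1. Introduction

Hospitals estimate the duration of an operation from past operations of the same type, and a day's list often contains several cases of one type. A planner who pools data in this way has assumed that cases of one type have the same duration distribution. The data may be too scarce to identify that distribution, but the assumption is itself information.

The mean-variance model of Mak et al. (2015) does not use this information. It guards against every joint distribution with given marginal means and variances, and under a nonnegativity condition it is solved by ordering jobs by increasing variance (OV). In its worst-case distribution, the probability that a job runs long depends on the job's position. Two identical operations therefore receive different distributions, each skewed to suit its own slot.

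We ask what the optimal schedule is when this is ruled out. Nature must now choose one distribution per type. If the jobs of a type are adjacent, a single distribution can be nearly the worst for all of them. If they are spread over the day, it cannot. Mixing the types thus hedges against the unknown shape of their distributions, whereas OV serves each type in one batch. We show that a classical rule for allocating seats to political parties resolves this trade-off exactly.

The rest of this section gives the model, the related work, and the results.

### 1.1. The Model

One server processes $n$ jobs of $K$ types in a session of length $T>0$. Type $t$ has $m_t$ jobs, with mean duration $\mu_t>0$ and standard deviation $\sigma_t>0$. A sequence $\psi$ assigns a type to each position. The job in position $i$ has duration $p_i$ and time allowance $s_i$, where
$$\mathbf s\in\mathcal S=\Big\{\mathbf s\ge 0:\ \sum_i s_i\le T\Big\}.$$
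With waiting rate 1 and overtime rate $\gamma>0$, the cost is
$$f(\mathbf s,\mathbf p)=\sum_{i=2}^nW_i+\gamma W_{n+1},\qquad W_1=0,\quad W_{i+1}=(W_i+p_i-s_i)^+ .$$

Let $\mathcal F$ be the set of distributions on $\mathbb R^n$ under which, for each $t$, **all jobs of type $t$ have the same marginal distribution**, with mean $\mu_t$ and variance $\sigma_t^2$. The dependence is unrestricted. Define
$$G(\psi)=\min_{\mathbf s\in\mathcal S}\ \sup_{F\in\mathcal F}E_F[f(\mathbf s,\mathbf p)].$$
Define $G_+(\psi)$ in the same way, with durations required to be nonnegative. When every $m_t=1$, $G$ is the mean-variance model of Mak et al. (2015).

We write
$$B=T-\sum_t m_t\mu_t,\qquad \pi_i=\gamma+n-i .$$
The subscript $tj$ refers to the position of the $j$th job of type $t$, so $\pi_{t1}>\dots>\pi_{tm_t}$.

### 1.2. Related Literature

The closest work is Mak et al. (2015). Our lower bounds use their family of scenarios, in which a delay, once begun, lasts until the end of the session. Other distributionally robust models use a covariance matrix (Kong et al. 2013), partial correlations (Padmanabhan et al. 2021), fully known marginals (Chen et al. 2022), a Wasserstein ball (Jiang et al. 2019), or independence (van Eekelen et al. 2025). We know of no earlier treatment of appointment sequencing with unknown marginals that are tied together and arbitrary dependence.

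For independent durations with known distributions, OV can fail (Kong et al. 2016), and de Kemp et al. (2021) bound its loss under additional assumptions. That failure has a different cause, since those models have no ambiguity about shape.

Dependent variables with a common unknown marginal are classical in the study of order statistics (Rychlik 1993). The extremal distributions there, like ours, have quantile functions that are affine in a weight function, an idea going back to Moriguti (1953).

Webster's method and its least-squares characterization are treated by Balinski and Young (1982). Apportionment methods have been used to level production sequences (Bautista et al. 1996, Balinski and Shahidi 1998), and production leveling has inspired outpatient block schedules (Lee et al. 2018). In production leveling, evenness is the objective. Here it follows from minimizing waiting and overtime.

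### 1.3. Our Results

In §2 we give a closed-form lower bound $V(\psi)$ on $G(\psi)$, which is exact whenever certain explicit allowances are nonnegative. Every minimizer of $V$ sorts the jobs by keys $c_t,3c_t,5c_t,\dots$, with one number $c_t$ per type. For $\gamma\ge3/4$, the value of $V$ at an OV sequence is at most $4/3$ times its minimum, and the factor is tight.

In §3 we classify the complexity of minimizing $V$, with $\gamma$ part of the input. In §4 we treat $G_+$ with no condition on the allowances. Proofs are in the appendix.

## 2. The Mean-Variance Model with Types

### 2.1. Optimal Job Allowances

For a fixed sequence $\psi$, define
$$A_t=\sum_{j=1}^{m_t}(2j-1)\pi_{tj}=\sum_{j,l}\min\{\pi_{tj},\pi_{tl}\}\ \ge\ \gamma m_t^2,\qquad v_t(\kappa)=\sqrt{\kappa(A_t-\kappa m_t^2)},$$
and
$$\Phi(\kappa)=\sum_t\sigma_tv_t(\kappa)-\kappa B,\qquad V(\psi)=\max_{0\le\kappa\le\gamma}\Phi(\kappa).\tag{1}$$

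The function $\Phi$ is strictly concave, with slope $+\infty$ at $0$. Its slope at $\gamma$ is $-\infty$ if some $v_t(\gamma)=0$. Hence it has a unique maximizer $\kappa^*\in(0,\gamma]$, and $v_t^*=v_t(\kappa^*)>0$ for all $t$. The slope $\delta=\Phi'(\kappa^*)$ is nonnegative, and is zero unless $\kappa^*=\gamma$.

Define $\mathbf s^*(\psi)$ by setting
$$s^*_{tj}=\mu_t+\frac{\sigma_t}{v_t^*}\Big(\frac{\pi_{tj}}2+\sum_{l>j}\pi_{tl}-\kappa^*m_t\Big)\tag{2}$$
and then subtracting $\delta$ from the allowance in position $n$.

**Theorem 1.** *The allowances $\mathbf s^*(\psi)$ sum to $T$ and have worst-case expected cost $V(\psi)$. No $\mathbf s\in\mathbb R^n$ with $\sum_is_i\le T$ has a smaller worst-case cost. Thus $G(\psi)\ge V(\psi)$, with equality if $\mathbf s^*(\psi)\ge0$.*

When every $m_t=1$, these are the formulas and the nonnegativity condition of Mak et al. (2015, Theorem 2).

### 2.2. The Worst-Case Distribution

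Let $U$ be uniform on $(0,1)$. For $\kappa>0$, put
$$Y_i=\pi_i\mathbf 1\{\pi_iU\le\kappa\},\qquad Z_t=\sum_jY_{tj}.\tag{3}$$

**Proposition 1.** *With $\kappa=\kappa^*$, the durations*
$$p_{tj}=\mu_t+\sigma_t(Z_t-\kappa^*m_t)/v_t^*$$
*form a worst-case distribution for $\mathbf s^*(\psi)$. If $\mu_t\ge2V(\psi)/\gamma$ for all $t$, then these durations and $\mathbf s^*(\psi)$ are nonnegative, and $G_+(\psi)=G(\psi)=V(\psi)$.*

For $\kappa\le\gamma$, the standard deviation of $Z_t$ is $v_t(\kappa)$. A common marginal therefore replaces the sum of the standard deviations of the $Y_{tj}$ by the standard deviation of their sum.

### 2.3. Optimal Job Sequence

The following formula separates the sequence from the rest of the problem.

**Lemma 1.** *For every $\psi$,*
$$V(\psi)=\min_{\mathbf c>0}\Big\{\sum_tc_tA_t+P(\mathbf c)\Big\},\qquad P(\mathbf c)=\gamma\Big(\sum_t\Big(\frac{\sigma_t^2}{4c_t}-c_tm_t^2\Big)-B\Big)^{+}.\tag{4}$$
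*The unique minimizer is $c_t(\psi)=\sigma_t\kappa^*/(2v_t^*)$.*

Given $\mathbf c$, call $(2j-1)c_t$ the *key* of the $j$th job of type $t$. Sorting by key is Webster's method: positions are awarded like seats, type $t$ has $1/c_t$ votes, and a type withdraws after receiving $m_t$ positions.

**Theorem 2.** *Let $\psi$ minimize $V$, and let $\mathbf c=\mathbf c(\psi)$.*

*(a) The keys $(2j-1)c_t$ increase strictly along $\psi$.*

*(b) If $m_t=m_u$ and $\sigma_t<\sigma_u$, then $c_t<c_u$.*

*(c) Suppose $m_t=m_u=m\ge2$. If $\psi$ serves all jobs of type $t$ consecutively, followed immediately by all jobs of type $u$, then $\sigma_u>(2m-1)\sigma_t/3$.*

*If $\mathbf s^*(\psi)\ge0$, then $\psi$ minimizes $G$, and every minimizer of $G$ minimizes $V$ and so satisfies (a)–(c).*

Parts (a) and (b) recover OV when every $m_t=1$. Part (c) shows how restrictive batching is. Two types with five jobs each can form consecutive batches only if their standard deviations differ by a factor greater than three.

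As an example, take four jobs of each of two types L and H, with means 45, $\sigma_L=10$, $\sigma_H=12$, $T=360$, and $\gamma=2$. Parts (a) and (b) leave the seven sequences in Table 1. The best has $c_H/c_L\approx2$, so its keys are approximately proportional to $1,3,5,7$ and $2,6,10,14$. Its allowances lie between 31 and 58, so it minimizes $G$.

**Table 1.** Candidate sequences in the example

| Sequence | $(A_L,A_H)$ | $V$ |
|---|---|---|
| LHLHLHLH | (76, 60) | 183.6 |
| LHLHLLHH | (83, 55) | 182.4 |
| **LHLLHLHH** | (88, 52) | **181.7** |
| LHLLLHHH | (95, 49) | 182.2 |
| LLHLLHHH | (98, 48) | 182.8 |
| LLLHLHHH | (103, 47) | 184.9 |
| LLLLHHHH (OV) | (110, 46) | 188.4 |

### 2.4. The Cost of Ordering by Variance

List the standard deviations of the $n$ jobs as $\sigma_{(1)}\le\dots\le\sigma_{(n)}$, and put
$$V_0=\max_{0\le\kappa\le\gamma}\ \sum_i\sigma_{(i)}\sqrt{\kappa(\pi_i-\kappa)}-\kappa B .$$
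Under the hypothesis of Theorem 3 of Mak et al. (2015), $V_0$ is the optimal value of their model. In the example, $V_0\approx205.5$. Let $V^*=\min_\psi V(\psi)$, and let $\psi^{OV}$ be any OV sequence.

**Theorem 3.** *If $\gamma\ge3/4$, then*
$$V^*\le V(\psi^{OV})\le V_0\le\tfrac43V^* .$$
*For each such $\gamma$, the supremum of $V(\psi^{OV})/V^*$ is $4/3$. This remains true for instances with distinct $\sigma_t$ in which $G=V$ for every sequence.*

Consequently, when their hypothesis holds and $\gamma\ge3/4$, the schedule of Mak et al. has worst-case cost at most $\frac43\min_\psi G(\psi)$ over $\mathcal F$. Reoptimizing the allowances while keeping the OV order does not improve this factor.

## 3. Computing an Optimal Sequence

The input consists of the list of $n$ jobs and the rational numbers $\gamma,T,\mu_t,\sigma_t^2$.

**Theorem 4.**

*(a) For fixed $K$, a minimizer of $V$ can be found in polynomial time among $O(n^{2K-2})$ candidate sequences.*

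*(b) For arbitrary $K$ and each fixed $\varepsilon>0$, a sequence with $V(\psi)\le(1+\varepsilon)V^*$ can be found in polynomial time.*

*(c) Minimizing $V$ is NP-hard and has no fully polynomial approximation scheme unless P = NP. This holds even for instances in which $G_+=G=V$ for every sequence.*

The guarantees in (a) and (b) carry over to $G$ whenever the returned sequence has $\mathbf s^*(\psi)\ge0$. The reduction for (c) uses an overtime rate that grows polynomially with $n$. In that reduction, the hard step is deciding how to break ties between nearly equal keys.

## 4. The Model with Nonnegative Durations

The condition $\mathbf s^*\ge0$ can fail in long sessions with little slack. For nonnegative durations it can be dispensed with, at the price of a second parameter per type.

Call $(c_t,r_t)$ *admissible* if $c_t>0$, $0\le r_t\le m_t$, and $2c_tr_t\le\mu_t$. Define the truncated keys
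$$x_{tj}=\int_{j-1}^j\big(2c_ty\,\mathbf 1\{y\le r_t\}+\mu_t\mathbf 1\{y>r_t\}\big)\,dy .$$
Define the length $\ell_t=\mu_tr_t-c_tr_t^2+\sigma_t^2/(4c_t)$ if $r_t>0$, and $\ell_t=0$ if $r_t=0$.

**Theorem 5.** *For every sequence $\psi$,*
$$G_+(\psi)=\min\Big\{\sum_{t,j}\pi_{tj}x_{tj}:\ \text{each }(c_t,r_t)\text{ is admissible},\ \sum_t\ell_t\le T\Big\}.\tag{5}$$
*A minimizer gives optimal allowances through formula (7) in the appendix, with zero allowances when $r_t=0$. If $\psi$ minimizes $G_+$, the truncated keys of any minimizer of (5) are nondecreasing along $\psi$.*

The first $\lfloor r_t\rfloor$ jobs of type $t$ thus have the Webster keys $(2j-1)c_t$. Jobs after the first $\lceil r_t\rceil$ receive no allowance and have key $\mu_t$. At most one job per type lies between these two cases.

## 5. Conclusion

Knowing that jobs of one type share a distribution changes the min–max sequencing rule, even when nothing about that distribution is known beyond two moments. Under the usual nonnegativity condition, ordering by variance becomes the special case of Webster's method in which each type has one job.

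We have not determined $G(\psi)$ for real-valued durations when $\mathbf s^*(\psi)$ has a negative entry. It also remains open whether the approximation scheme extends to $G_+$ on all instances, and whether the hardness result holds for fixed $\gamma$.

## Appendix. Proofs of Analytical Results

### Additional Lemmas

**Lemma 2.** *For all $\mathbf s$ and $\mathbf p$, $f(\mathbf s,\mathbf p)\le\sum_i\pi_i(p_i-s_i)^+$. For any integrable random $\mathbf p$ defined jointly with $U$,*
$$E[f(\mathbf s,\mathbf p)]\ge\sum_iE[p_iY_i]-\sum_is_i\min\{\pi_i,\kappa\}.$$
*If $\pi_i,\pi_l\ge\kappa$, then $EY_i=\kappa$ and $E[Y_iY_l]=\kappa\min\{\pi_i,\pi_l\}$.*

*Proof.* For every $l$, the recursion gives
$$\sum_{i=l}^k(p_i-s_i)\le W_{k+1}\le\sum_{i=1}^k(p_i-s_i)^+ .$$
Sum over $k$, with weight 1 for $k<n$ and weight $\gamma$ for $k=n$. This gives the upper bound, and also $f\ge\sum_{i\ge l}\pi_i(p_i-s_i)$. The set $\{i:Y_i>0\}$ is a possibly empty final segment of the positions, so $f\ge\sum_iY_i(p_i-s_i)$. Now take expectations. The moment formulas follow from (3). ∎

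For the next lemma, fix one type and drop its subscript, so that $\pi_j$ means $\pi_{tj}$. For $r\in(0,m]$, let $\theta_j=\min\{1,(r-j+1)^+\}$ and
$$A(r)=\sum_{j,l}\theta_j\theta_l\min\{\pi_j,\pi_l\}=\sum_j\pi_j\int_{j-1}^j2y\,\mathbf 1\{y\le r\}\,dy .$$
The truncated keys then satisfy
$$\sum_j\pi_jx_j=cA(r)+\mu\sum_j(1-\theta_j)\pi_j.\tag{6}$$

**Lemma 3.** *For $c>0$ and $r\in(0,m]$, set*
$$s_j=\theta_j(\mu-2cr+\lambda b_j),\qquad b_j=\frac{\theta_j\pi_j}2+\sum_{l>j}\theta_l\pi_l,\qquad\lambda=\frac{\sigma^2+4c^2r^2}{2cA(r)}.\tag{7}$$
*Then $\sum_js_j=\mu r-cr^2+\sigma^2/(4c)$. Let $p$ have mean $\mu$ and variance $\sigma^2$. If $r=m$ or $p\ge0$, then $\sum_j\pi_jE(p-s_j)^+$ is at most the right side of (6).*

*Proof.* The first claim follows from $\sum_j\theta_j=r$ and $\sum_j\theta_jb_j=A(r)/2$.

The points $b_j$ are the midpoints of intervals in $[0,\infty)$ with lengths $\theta_j\pi_j$ and disjoint interiors. By Jensen's inequality, for every real $y$,
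$$\sum_j\theta_j\pi_j(y-b_j)^+\le\int_0^\infty(y-z)^+dz\le y^2/2 .$$
Put $a=\mu-2cr$ and $y=(p-a)/\lambda$. Then
$$\sum_j\theta_j\pi_jE(p-a-\lambda b_j)^+\le\frac{E(p-a)^2}{2\lambda}=cA(r).$$
Finally, convexity gives $(p-s_j)^+\le\theta_j(p-a-\lambda b_j)^++(1-\theta_j)p^+$. ∎

**Lemma 4.** *Let $L_m=\sum_{l=0}^{m-1}\sqrt{\gamma+l}$ and $R_m=\gamma m^2+\sum_{l=0}^{m-1}l^2$. If $\gamma\ge3/4$, then $L_m^2\le\frac43R_m$.*

*Proof.* Both sides vanish at $m=0$. Put $a=\sqrt\gamma$ and $b=\sqrt{\gamma+m}$. The trapezoid rule underestimates the integral of a concave function, so $L_m\le\frac23(b^3-a^3)+\frac12(a-b)$. Hence
$$L_{m+1}^2-L_m^2=2bL_m+b^2\le\tfrac43(b^4-a^3b)+ab .$$
Also, $\frac43(R_{m+1}-R_m)=\frac43(b^4-a^4+a^2)$. This exceeds the last bound by $a(b-a)(\frac43a^2-1)+\frac13a^2\ge0$. The claim follows by induction. ∎

### Proof of Theorem 1 and Proposition 1

Write $\kappa=\kappa^*$ and $c_t=\sigma_t\kappa/(2v_t^*)$. Direct substitution gives
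$$c_t(A_t-\kappa m_t^2)=\frac{\kappa\sigma_t^2}{4c_t}=\frac{\sigma_tv_t^*}2,\qquad\sum_t\Big(\frac{\sigma_t^2}{4c_t}-c_tm_t^2\Big)-B=\delta.\tag{8}$$
Since $\kappa\delta=\gamma\delta$, it follows that
$$V(\psi)=\sum_tc_tA_t+\gamma\delta.\tag{9}$$

*Upper bound.* With $r=m_t$ and $c=c_t$, we have $\lambda=\sigma_t/v_t^*$, and (7) becomes (2). By Lemma 3 and (8), these allowances sum to $T+\delta$. Under any $F\in\mathcal F$, the expectation $E(p_{tj}-s_{tj})^+$ can be computed using one variable with the common marginal of type $t$. Lemmas 2 and 3 therefore bound the expected cost by $\sum_tc_tA_t$. Reducing $s_n$ by $\delta$ adds at most $\gamma\delta$. By (9), the worst-case cost of $\mathbf s^*$ is at most $V(\psi)$.

*Lower bound.* By Lemma 2, $Z_t$ has mean $\kappa m_t$ and variance $(v_t^*)^2$. The distribution in Proposition 1 thus belongs to $\mathcal F$, and $E[p_{t1}Z_t]=\kappa m_t\mu_t+\sigma_tv_t^*$. For any $\mathbf s$ with $\sum_is_i\le T$, Lemma 2 gives
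$$Ef\ge\sum_t\sigma_tv_t^*-\kappa B=V(\psi).$$

*Nonnegativity.* The durations and allowances of type $t$ are at least $\mu_t-2c_tm_t-\delta$. By (9) and $A_t\ge\gamma m_t$, we have $2c_tm_t+\delta\le2V(\psi)/\gamma$. Under the stated condition, both bounds above therefore also apply to $G_+$. ∎

### Proof of Lemma 1

For any $\mathbf c>0$, the inequality $\gamma z^+\ge\kappa^*z$ and the arithmetic–geometric mean inequality give
$$\sum_tc_tA_t+P(\mathbf c)\ge\sum_t\Big[c_t(A_t-\kappa^*m_t^2)+\frac{\kappa^*\sigma_t^2}{4c_t}\Big]-\kappa^*B\ge V(\psi).$$
The second inequality is strict unless $\mathbf c=\mathbf c(\psi)$. At that point, equality holds by (8) and (9). ∎

### Proof of Theorem 2

(a) The sum $\sum_tc_tA_t$ is the sum over positions of $\pi_i$ times the key in position $i$, and $P$ does not depend on the sequence. Suppose two adjacent keys decrease. They belong to different types, and exchanging the two jobs lowers the objective in (4). This contradicts the minimality of $\psi$.

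Suppose instead that two adjacent keys are equal. Exchanging the jobs gives another minimizer $\psi'$ of $V$, for which $\mathbf c$ also attains (4). By uniqueness, $\mathbf c(\psi')=\mathbf c$. Now (8) gives $A_t/\kappa^*=m_t^2+\sigma_t^2/(4c_t^2)$, so the vectors $(A_t)$ of $\psi$ and $\psi'$ are proportional. But the exchange raises one coordinate and lowers another, a contradiction.

(b) Part (a) excludes $c_t=c_u$. If $c_t>c_u$, then $\pi_{tj}<\pi_{uj}$ for all $j$, so $A_t<A_u$. Exchanging the two types changes $\Phi(\kappa)$ by $(\sigma_u-\sigma_t)(v_t(\kappa)-v_u(\kappa))$. This is negative for all $\kappa\in(0,\gamma]$, so the exchange lowers $V$.

(c) Let $z=\pi_{um}-\kappa^*\ge0$ and $e=(m-1)(2m-1)/(6m)$. Note that $e\ge m/8$ for $m\ge2$. We have
$$A_u-\kappa^*m^2=m^2(z+e),\qquad A_t-\kappa^*m^2=m^2(z+e+m).$$
Hence $v_u^*/v_t^*\ge1/3$. Part (a) requires $(2m-1)c_t<c_u$, which gives the claim.

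Finally, if $\mathbf s^*(\psi)\ge0$, then $G(\psi)=V^*$. The last assertion follows because $G\ge V$ for every sequence. ∎

### Proof of Theorem 3

The triangle inequality for standard deviations gives $v_t(\kappa)\le\sum_j\sqrt{\kappa(\pi_{tj}-\kappa)}$. Hence $V(\psi^{OV})\le V_0$.

Fix any sequence $\psi$ and any $\kappa\in[0,\gamma]$, and put $\kappa'=3\kappa/4$. For $y\ge0$, consider the types with $\sigma_t>y$, and let $m$ be their total number of jobs. The sum of $\min\{\pi_i,\pi_l\}$ over all ordered pairs of their positions is smallest when they occupy the last $m$ positions, where it equals $R_m$. Applying the triangle inequality to their $Z_t$, with parameter $\kappa'$, gives
$$\sum_{t:\sigma_t>y}v_t(\kappa')\ge\sqrt{\kappa'(R_m-\kappa'm^2)}.$$
For $a,b\ge\kappa$, we have $\sqrt{(a-\kappa)(b-\kappa)}\le\sqrt{ab}-\kappa$. Expanding the square below and using Lemma 4,
$$\Big(\sum_{l=0}^{m-1}\sqrt{\kappa(\gamma+l-\kappa)}\Big)^2\le\kappa(L_m^2-\kappa m^2)\le\tfrac{16}9\,\kappa'(R_m-\kappa'm^2).$$
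Under OV, these $m$ jobs come last. Take square roots, integrate over $y$, and subtract $\kappa B=\frac43\kappa'B$ to obtain
$$\sum_i\sigma_{(i)}\sqrt{\kappa(\pi_i-\kappa)}-\kappa B\le\tfrac43\Phi(\kappa')\le\tfrac43V(\psi).$$
This proves $V_0\le\frac43V^*$.

For tightness, take $K$ types with $K$ jobs each, and with $\sigma_1<\dots<\sigma_K$ arbitrarily close to 1. For a fixed sequence, (1) gives
$$4B\,V(\psi)\to\Big(\sum_t\sigma_t\sqrt{A_t}\Big)^2\quad\text{as }B\to\infty .$$
Under OV, $A_t\ge K^3(K-t)$, so $(\sum_t\sqrt{A_t})^2\ge\frac49K^3(K-1)^3$.

Under the cyclic sequence $1,\dots,K,1,\dots,K,\dots$, we have $\pi_{tj}\le\gamma+K(K-j+1)$. Hence $A_t\le\gamma K^2+K(K+1)^3/3$, and $(\sum_t\sqrt{A_t})^2\le(1+o(1))K^6/3$.

The ratio of these bounds tends to $4/3$ as $K\to\infty$. For fixed $B$, the means do not affect $V$. By Proposition 1, we can choose them large enough that $G=V$ for every sequence. ∎

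### Proof of Theorem 4

**Part (a).** Normalize the weights so that $c_1=1$. The order of the keys is constant on each open cell of the arrangement of hyperplanes $(2j-1)c_t=(2l-1)c_u$ in $\mathbb R^{K-1}$. There are fewer than $n^2$ hyperplanes, so there are $O(n^{2K-2})$ cells, which can be listed in polynomial time (Edelsbrunner et al. 1986).

By Theorem 2(a), every minimizer of $V$ arises from one of these cells. Comparing two values of $V$ amounts to deciding a first-order sentence over the reals with $O(K)$ variables. For fixed $K$, this takes polynomial time (Renegar 1992).

**Part (b).** It suffices to obtain a factor $1+O(\varepsilon)$ when $\varepsilon=1/M$ for an integer $M\ge2$. Let $R(y)$ be the number of keys exceeding $y$. The last $R$ positions have total weight $\Pi(R)=\gamma R+R(R-1)/2$. Sorting by key in (4) therefore gives
$$V^*=\min_{\mathbf c>0}\{C(\mathbf c)+P(\mathbf c)\},\qquad C(\mathbf c)=\int_0^\infty\Pi(R(y))\,dy .$$

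*Step 1: Splitting large types.* Split each type of size $m\ge2M$ into subtypes with sizes in $[M,2M)$. By the triangle inequality, this does not decrease the value $V$ of any sequence. We show that it increases $V^*$ by a factor of at most $1+O(\varepsilon)$.

If the type has parameter $c$, give a subtype of size $m'$ the parameter $cm/m'$. This leaves $P$ unchanged. With $\Theta=2cm$, the keys of the subtype are $\Theta(j-\frac12)/m'$. For $0\le y\le\Theta$, the number of these keys above $y$ is within $\frac12$ of $m'(1-y/\Theta)$. The same estimate holds for the original type, with $m$ in place of $m'$.

There are at most $\varepsilon m$ subtypes, and $\varepsilon m\ge2$. The new count $R'_t$ for this type therefore satisfies
$$R'_t(y)\le m(1-y/\Theta)+\frac{\varepsilon m}2\le(1+\varepsilon)R_t\Big(\frac y{1+\varepsilon}\Big).$$
For $y>\Theta$, we have $R'_t(y)=0$. Summing over types gives $R'(y)\le(1+\varepsilon)R(y/(1+\varepsilon))$.

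For nonnegative integers with $R'\le(1+\varepsilon)R$, we have $\Pi(R')\le(1+\varepsilon)(1+2\varepsilon)\Pi(R)$. Indeed, $R'\le R$ if $R\le1$, and $R'-1\le(1+2\varepsilon)(R-1)$ otherwise. Thus $C$ grows by a factor of at most $(1+\varepsilon)^2(1+2\varepsilon)$. From now on, assume that every $m_t<2M$.

*Step 2: Rounding.* Let $\gamma\Lambda$ be the objective in (4) at $\mathbf c=\mathbf 1$ for an arbitrary sequence. An optimal $\mathbf c$ satisfies $\gamma c_t\le c_tA_t\le\gamma\Lambda$ and $P(\mathbf c)\le\gamma\Lambda$. Hence
$$\frac{\sigma_t^2}{4(|B|+(n^2+1)\Lambda)}\le c_t\le\Lambda .$$
Put $q=1+\varepsilon$. Round each $c_t$ up to a power $q^{e_t}$, and each odd number $2j-1$ up to a power $q^{d_j}$. The exponents $e_t$ lie in a range of polynomial length, and $d_j\le\bar d$ for some $\bar d$ depending only on $\varepsilon$.

Let $\hat C(\mathbf e)$ be the integral defining $C$, computed with the keys $q^{e_t+d_j}$. Then $C(q^{\mathbf e})\le\hat C(\mathbf e)$ for every $\mathbf e$. Rounding an optimal $\mathbf c$ gives $\hat C\le q^2C(\mathbf c)$ and does not increase $P$. It therefore suffices to minimize $\hat C(\mathbf e)+P(q^{\mathbf e})$ approximately.

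*Step 3: Dynamic programming.* Permuting exponents among types of equal size changes neither $\hat C$ nor $\sum_tc_tm_t^2$. By the rearrangement inequality, we may assume that, among such types, $e_t$ is nondecreasing in $\sigma_t$. Then $\mathbf e$ is determined by the counts
$$n_m(h)=\#\{t:m_t=m,\ e_t\le h\}.$$
The number of rounded keys that are at most $q^h$ is $\sum_m\sum_{j\le m}n_m(h-d_j)$.

Form a layered graph in which a node in layer $h$ records $n_m(h-d)$ for all $m<2M$ and $0\le d\le\bar d$. Join consistent nodes in consecutive layers. The graph has polynomial size, and the vectors $\mathbf e$ correspond to paths from the node with all counts zero to the node with all counts complete.

Give an arc entering layer $h$ two lengths:

- The first is the contribution of $[q^h,q^{h+1})$ to $\hat C$. For the first layer, extend this interval down to 0.
- The second is the sum of $\sigma_t^2/(4q^h)-q^hm_t^2$ over the types with $e_t=h$.

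The first lengths sum to $\hat C$, and $P$ is a nondecreasing function of the sum of the second lengths.

We finish with the rounding method for constrained shortest paths (Hassin 1992). Try all of the polynomially many powers of two $\Lambda'$ that could satisfy $\Lambda'\le\hat C<2\Lambda'$ at an optimum. If there are $L$ layers, round the first lengths up to multiples of $\varepsilon\Lambda'/L$. For each rounded total up to $3\Lambda'$, compute the least second length by dynamic programming.

One of the resulting paths has $\hat C$ at most $1+\varepsilon$ times that of the optimal path, and has no larger $P$. Take the best path found and sort the jobs by the keys $(2j-1)q^{e_t}$.

**Part (c).** We reduce from maximum cut in simple cubic graphs, which is NP-hard (Yannakakis 1978). Let the graph have $N$ vertices, with $N$ large, and put $\tau=N^{-2}$.

*Construction.* By Chebyshev's estimates, $[N^4,2N^4]$ contains $\Omega(N^4/\log N)$ primes. Dividing it into $N^2$ equal intervals, we find an interval $[g,(1+\tau)g]$, with $N^4\le g\le2N^4$, that contains at least $3N/2$ primes. Assign a distinct such prime $g_e$ to each edge $e$.

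For each vertex $t$, create a type with
$$\rho_t=\prod_{e\ni t}g_e,\qquad m_t=\frac{\rho_t-1}2,\qquad c_t=\frac1{\rho_t}.$$
Then $n$ is polynomial in $N$, and $\rho_t\le3n$. Set $\gamma=9n^5$ and $\eta=n/\gamma\le\tau$. In this part, $\mathbf c$ is fixed and does not depend on the sequence.

All keys lie in $(0,1)$. Two keys are equal only for the endpoints of an edge $e$, whose common keys are $k/g_e$ for odd $k<g_e$. No three keys are equal. Distinct keys differ by at least $1/(9n^2)$.

Call a sequence *sorted* if its keys are nondecreasing. Let $\bar A_t$ be the value of $A_t$ for a sorted sequence in which both jobs in each tie receive the average of their two weights. Complete the instance by setting
$$\sigma_t^2=4c_t^2(\bar A_t-m_t^2),\qquad B=\sum_tc_t(\bar A_t-2m_t^2),\qquad\mu_t=2n,\qquad T=B+2n^2 .$$

For any sequence, put
$$\Delta_t=A_t-\bar A_t,\qquad C_0=\sum_tc_t\bar A_t,\qquad Q=\sum_tc_t\Delta_t^2/\bar A_t .$$
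Both $A_t$ and $\bar A_t$ lie in $[\gamma m_t^2,(\gamma+n)m_t^2]$, and $c_tm_t<1/2$. Hence $|\Delta_t|\le\eta\bar A_t$, both $C_0$ and $\sum_tc_tA_t$ are at most $\gamma n$, and
$$Q\le\eta^2C_0\le1/(9n^2).$$
Sorted sequences have $\sum_tc_tA_t=C_0$. For any other sequence, exchanging an adjacent inversion shows that $\sum_tc_tA_t\ge C_0+1/(9n^2)$.

*The value of a sequence.* Put $\alpha_t=A_t-\kappa m_t^2$ and $\beta_t=\kappa(\bar A_t-m_t^2)$. Since $\sigma_tv_t=2c_t\sqrt{\alpha_t\beta_t}$, we have
$$\Phi(\kappa)=\sum_tc_tA_t-\Gamma(\kappa),\qquad\Gamma(\kappa)=\sum_t\frac{c_t(A_t-\kappa\bar A_t)^2}{(\sqrt{\alpha_t}+\sqrt{\beta_t})^2}\ge0 .$$
In particular, $V(\psi)\le\gamma n$. Proposition 1 then gives $G_+=G=V$ for every sequence.

At $\kappa=1$, each denominator is at least $4(\gamma-1)m_t^2\ge4\bar A_t(1-\eta)/(1+\eta)$. Thus
$$\Gamma(1)\le\frac{1+\eta}{1-\eta}\cdot\frac Q4<\frac1{9n^2}.$$
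An unsorted sequence therefore has $V>C_0$, while a sorted one has $V\le C_0$.

Now take a sorted sequence and write $\kappa=1+z$. Each denominator is at most $2(\alpha_t+\beta_t)\le2\bar A_t(2+\eta+z)$. Since $\sum_tc_t\Delta_t=0$,
$$\Gamma(\kappa)\ge\frac{Q+z^2C_0}{2(2+\eta+z)}\ge\frac Q{4(1+\eta)} .$$
The last step is immediate for $z\le\eta$. For $z>\eta$, it holds because $z^2/(2+\eta+z)$ is increasing and $\eta^2C_0\ge Q$. Combining the two bounds on $\Gamma$,
$$C_0-V^*=\tfrac14(1+O(\eta))\max_{\psi\text{ sorted}}Q.\tag{10}$$

*Recovering the cut.* A tie at key $x$ contributes $x/2$ to $c_t\Delta_t$ for the type that goes first, and $-x/2$ for the other type. The tied keys on edge $e$ sum to
$$X_e=\frac{(g_e-1)^2}{4g_e}=(1+O(\tau))\frac g4 .$$
Thus $2c_t\Delta_t=\sum_{e\ni t}\xi_{te}X_e$, where $\xi_{te}=-\xi_{ue}\in[-1,1]$ for $e=\{t,u\}$. Every such choice with all values $\pm1$ is realized by a sorted sequence.

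Put $h_t=\sum_{e\ni t}\xi_{te}$. Since $c_t\bar A_t=(1+O(\tau))\gamma g^3/4$,
$$Q=\frac1{16\gamma g}\Big(\sum_th_t^2+O(1/N)\Big).$$
By convexity, $\sum_th_t^2$ is maximized with all $\xi_{te}=\pm1$. In that case $|h_t|\in\{1,3\}$, so $h_t^2=4|h_t|-3$. Moreover,
$$\max_\xi\sum_t|h_t|=\max_{\zeta\in\{\pm1\}^N}\max_\xi\sum_t\zeta_th_t=\max_\zeta\sum_{\text{edges }\{t,u\}}|\zeta_t-\zeta_u|=2\chi,$$
where $\chi$ is the size of a maximum cut. By (10),
$$64\gamma g\,(C_0-V^*)=8\chi-3N+O(1/N).$$
Here $V^*\le\gamma n$, and $\gamma$, $g$, and $n$ are polynomial in $N$. An approximation of $V^*$ with a suitable inverse-polynomial relative error therefore determines $\chi$. The value $V(\psi)$ of a given sequence can be computed to that accuracy by bisection in (1). Both claims follow. ∎

### Proof of Theorem 5

*Upper bound.* For admissible parameters, the allowances (7) are nonnegative, and those of type $t$ sum to $\ell_t$. Lemmas 2 and 3 and equation (6) bound their worst-case cost by the objective in (5). When $r_t=0$, zero allowances give the same bound.

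*Convexity.* Fix a type and drop its subscript. Change variables to $I=\sigma^2/(4c)$ and $w=\mu r-cr^2$. Define
$$\omega_k(I)=\max_{0\le\rho\le k}\Big(\mu\rho-\frac{\sigma^2\rho^2}{4I}\Big),\qquad\omega_k(0)=0 .$$
This function is concave and continuous on $[0,\infty)$. Admissibility becomes $0\le w\le\omega_m(I)$, and the length becomes $I+w$. The case $r=0$ corresponds to $I=w=0$. Points with $w=0<I$ have the same cost and a greater length, so including them is harmless. Also,
$$\sum_{j\le k}x_j=\mu k-\min\{w,\omega_k(I)\}.$$
Since the $\pi_j$ are positive and decreasing, $\sum_j\pi_jx_j$ is a positive combination of these convex functions.

Thus (5) is a convex program with a compact feasible set. Its budget constraint is strictly feasible because $T>0$. Its minimum is attained and, for some $\kappa\ge0$, equals
$$\sum_t\inf_{(c_t,r_t)\text{ admissible}}\Big(\sum_j\pi_{tj}x_{tj}+\kappa\ell_t\Big)-\kappa T.\tag{11}$$
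If $\kappa=0$, this value is 0 and the lower bound is trivial. Assume $\kappa>0$, and use this $\kappa$ in (3).

*Lower bound.* For each type, we construct an admissible pair $(c,r)$ and a nonnegative function $p$ of $U$, with mean $\mu$ and variance $\sigma^2$, such that
$$E[pZ]=\sum_j\pi_jx_j+\kappa\ell.\tag{12}$$
Give every job of the type this duration. For $\mathbf s\in\mathcal S$, Lemma 2 then yields $Ef\ge\sum_tE[p_{t1}Z_t]-\kappa T$, which is at least (11).

Let $t_0=\mu^2/(\mu^2+\sigma^2)$. If $\kappa/\pi_1>t_0$, take $r=0$ and $p=(\mu/t_0)\mathbf 1\{U\le t_0\}$. Whenever $p>0$, we have $Y_j=\pi_j$ for all $j$. Hence (12) holds.

Otherwise, let $m'\ge1$ be the number of indices $j$ with $\pi_j>\kappa$. For $r\in[1,m']$, the variable $Z(r)=\sum_j\theta_jY_j$ has mean $\kappa r$ and standard deviation
$$v(r)=\sqrt{\kappa A(r)-\kappa^2r^2}>0 .$$
The function $a(r)=\mu-\sigma\kappa r/v(r)$ is continuous, and $a(1)\ge0$ because $\kappa/\pi_1\le t_0$. Choose $r=m'$ if $a(m')\ge0$. Otherwise, choose $r$ with $a(r)=0$. Set
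$$c=\frac{\sigma\kappa}{2v(r)},\qquad p=a(r)+\frac{\sigma Z(r)}{v(r)} .$$
Then $p\ge0$ has the required moments, and $2cr=\mu-a(r)\le\mu$. The calculation in (8) gives
$$E[pZ(r)]=\mu\kappa r+\sigma v(r)=cA(r)+\kappa\ell .$$

Now consider any $j$ with $\theta_j<1$. If $r=m'$, then $Y_j=\pi_j$ surely. If $a(r)=0$, then $p>0$ forces $Y_l>0$ for some $l\le\lceil r\rceil\le j$, and hence $Y_j=\pi_j$. In both cases, $E[pY_j]=\mu\pi_j$. Adding these terms with weights $1-\theta_j$ and using (6) proves (12).

*Sequence.* The truncated keys are nondecreasing within each type, and the constraints of (5) do not involve $\psi$. If two adjacent keys decreased along an optimal sequence, exchanging the two jobs would lower (5). ∎
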